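# A Sharp Approximation Threshold for Estimate-Dependent AoII Sampling of CTMC Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports the state of a finite irreducible continuous-time Markov chain (CTMC) over a channel with exponential delay, and seeks the smallest average age of incorrect information (AoII) that a sampling budget allows. To simplify this task, Cosandal, Akar and Ulukus introduced a relaxed problem with one deterministic AoII threshold for each value of the monitor's estimate. We determine how well the relaxed problem can be solved in polynomial time when the rates are arbitrary rational numbers written in binary. If the budget may be exceeded by a fixed factor $1+\rho$, every approximation factor above $1+1/\rho$ is achievable, and no factor below $1+1/\rho$ is achievable unless P = NP. If the budget must be respected, the problem is NP-hard to approximate within $2^{\ell^{1-\gamma}}$ for every fixed $\gamma\in(0,1)$, where $\ell$ is the input length. The Lagrangian duality gap is unbounded already for sources with 12 states.

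## I. Introduction

We study a sensor that observes an $N$-state CTMC and sends samples to a remote monitor, subject to a limit on the average sampling rate. Performance is measured by the age of incorrect information of [2], which in its linear form is the time since the monitor was last correct. Cosandal, Akar and Ulukus [1] describe the optimum policy by one AoII threshold for each pair of source state and estimate. Because these thresholds are costly to compute, they pass to a relaxed problem with one threshold per estimate. They treat it by policy iteration, at a cost of $\mathcal O(N^4)$ per iteration, together with a search for a Lagrange multiplier whose policy meets the budget. We ask whether this relaxed problem is in fact tractable.

The journal version [3] develops both policy classes and presents the relaxed one as the option for large chains. Reference [4] carries it to discrete time with phase-type delays, and reference [5] studies multiple and single thresholds under hybrid ARQ. Both handle the rate constraint by mixing policies. To our knowledge, neither a hardness result nor a polynomial-time approximation guarantee is known for the constrained problem with deterministic thresholds posed in [1].

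For general constrained Markov decision processes, finding the best deterministic stationary policy is NP-hard [6], whereas history-dependent deterministic policies admit an approximation scheme over a finite horizon with one constraint [7]. Timeout optimization in CTMCs is NP-hard when several states must share a timeout [8]. These results do not settle our question. Here the sensor cannot steer the source, all costs are dictated by the generator and the channel, and every estimate has its own continuously adjustable threshold.

Our proofs borrow three ideas: the encoding of satisfiability by paths with forbidden pairs [9], the $(1+\rho,\,1+1/\rho)$ scalarization argument of bicriteria optimization [10], and the steepest increase property of phase-type densities [11], [12].

The contributions are as follows. 1) We construct sources on which any threshold vector that achieves a real compromise between sampling rate and AoII reveals a satisfying assignment of a given formula. This yields exponential inapproximability under a strict budget, and the lower bound $1+1/\rho$ under budget slack $\rho$. 2) We give a polynomial-time algorithm that matches the latter bound for every finite irreducible source. 3) We exhibit 12-state sources on which no Lagrange multiplier produces a policy that meets the budget with equality. The hard sources have rates on widely separated scales, and the lower bounds concern only the deterministic relaxed policies of [1].

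## II. System Model

The source $X(t)$ is an irreducible CTMC on $N\ge2$ states, with generator $Q$ and holding rates $\sigma_i=-q_{ii}$. A transmission takes an $\mathrm{Exp}(\mu)$ time and is preempted if the source jumps. The estimate $\hat X(t)$ is the last delivered value. A *mismatch* is a maximal interval on which $X\ne\hat X$. During a mismatch, $\mathrm{AoII}(t)$ is the time since it began, and otherwise it is zero.

A relaxed policy is a vector $\boldsymbol\tau\in[0,\infty)^N$. With estimate $j$, the sensor is silent until the AoII reaches $\tau_j$. From then until the mismatch ends, it keeps a sample of the current state in transmission. A delivery therefore occurs at age $\tau_j+Z$, where $Z\sim\mathrm{Exp}(\mu)$ is independent of the source, unless the source returns to $j$ first.

A sample of state $i$ is delivered with probability $1/w_i$, where
$$w_i=1+\sigma_i/\mu .$$
We call $w_i$ the *weight* of a delivery of $i$. The long-run sampling rate $R$ equals the total weight delivered per unit time.

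Let $A_j$ be $Q$ without row and column $j$, and let $\beta_j=(q_{ji}/\sigma_j)_{i\ne j}$. Let $\Theta_j$ be the length of an excursion of the source from $j$. As in [1], consider the cycle from a synchronization at $j$ to the next synchronization. With threshold $t$, its mean length, mean AoII area, probability of delivering $i\neq j$, and mean number of samples are
$$
\begin{aligned}
d_j(t)&=1/\sigma_j+\mathbb E\min(\Theta_j,t+Z), &
a_j(t)&=\tfrac12\mathbb E\big[\min(\Theta_j,t+Z)^2\big],\\
p_{ji}(t)&=\mu\,\beta_j e^{tA_j}(\mu I-A_j)^{-1}e_i, &
c_j(t)&=\textstyle\sum_{i\ne j}w_i\,p_{ji}(t).
\end{aligned}\tag{1}
$$
All $p_{ji}$ are positive. The long-run average AoII and sampling rate are thus
$$
\mathrm{MAoII}=\frac{\sum_j y_ja_j}{\sum_j y_jd_j},\qquad
R=\frac{\sum_j y_jc_j}{\sum_j y_jd_j},\tag{2}
$$
where $y>0$ solves $y_j\sum_{i\ne j}p_{ji}=\sum_{i\ne j}y_ip_{ij}$. The relaxed problem is
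$$
\mathrm{OPT}(b)=\inf\{\mathrm{MAoII}(\boldsymbol\tau):R(\boldsymbol\tau)\le b\}.\tag{3}
$$
It is feasible for every $b>0$, since $c_j(t)\to0$ as $t\to\infty$.

An instance consists of rational $Q,\mu,b$ of total binary length $\ell$. A *$C$-approximation with slack $\rho$* is an algorithm that returns a rational $\boldsymbol\tau$ with
$$R(\boldsymbol\tau)\le(1+\rho)b,\qquad \mathrm{MAoII}(\boldsymbol\tau)\le C\cdot\mathrm{OPT}(b).$$

**Theorem 1.** *Fix $\rho,\zeta>0$ and $\gamma\in(0,1)$.*

*(a) There is a polynomial-time $(1+1/\rho+\zeta)$-approximation with slack $\rho$.*

*(b) Unless P = NP, there is no polynomial-time $(1+1/\rho-\zeta)$-approximation with slack $\rho$.*

*(c) Unless P = NP, there is no polynomial-time $2^{\ell^{1-\gamma}}$-approximation with slack $0$. It is also NP-hard to estimate the number $\mathrm{OPT}(b)$ within this factor.*

Parts (b) and (c) are proved in Section III, and part (a) in Section IV.

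## III. Hardness of the Relaxed Problem

A *layered graph of depth $m\ge 1$* has a vertex $s$ in layer $0$, a vertex $z$ in layer $m+1$, and at most three *inner* vertices in each of the layers $1,\dots,m$. Every edge leads to a higher layer, and every inner vertex is reachable from $s$.

For a set $U$ of inner vertices, a *$U$-path* is an $s$–$z$ path whose inner vertices all lie in $U$. We call $U$ a *witness* if $U$-paths exist and all of them have $m+1$ edges. This can be tested in polynomial time.

**Lemma 1.** *From a 3-CNF formula with $m$ clauses one can build, in polynomial time, a layered graph of depth $m$ that has a witness if and only if the formula is satisfiable. In that case some witness $U$ has exactly one $U$-path.*

**Proof:** Give layer $c$ one vertex for each literal of clause $c$. Join $s$ to layer $1$, and layer $m$ to $z$. Join literals in consecutive layers unless they are complementary. Join literals at least two layers apart exactly when they are complementary. Finally, delete unreachable inner vertices.

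Choosing one true literal per clause gives a witness with a single path. Conversely, a $U$-path of a witness $U$ contains a literal of every clause. It contains no complementary pair, since such a pair cannot be consecutive and would otherwise give a shorter $U$-path. ∎

We now turn a layered graph into a source. Let $n\ge m$ be even and larger than a suitable absolute constant. Put
$$\epsilon=2^{-n},\qquad \delta=\epsilon^{m+1},\qquad \theta=\delta^4,\qquad \nu=\delta/\kappa,$$
where $\kappa\in[\epsilon^{1/2},\epsilon^{-1/2}]$ is a rational parameter with $O(n)$ bits. Also put
$$S=\theta^{-1},\quad h=\theta^{-5},\quad H=\theta^{-6},\quad K=\theta^{-10},\quad \mu=\theta^{-12},\quad D=\theta^{-20}.$$
The source moves between the following *blocks*, spending an exponential time in each.

| Block | Mean time | Next block |
|---|---|---|
| $F$ | $h$ | $W_1,W_2,W_3$, equally likely |
| $W_1,W_2,W_3$ (copies of $s$) | $H$ | each out-neighbor with probability $\epsilon$; otherwise $G_1,G_2$, equally likely |
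| inner vertex | $1$ | same rule as the preceding row |
| $G_1,G_2$ | $1$ | $E$ |
| $E$ | $1$ | $z$ |
| $z$ | $1$ | $Y$ with probability $\nu$; otherwise $F$ |
| $Y$ | $D$ | $F$ |

Every block is a single state except $F$ and $E$, which are pairs of states. A pair is entered at a uniformly chosen member. The source then flips between the two members, at rate $S\mu$ in $F$ and at rate $K\mu$ in $E$. A delivery thus has weight in $[S,S+2]$ in $F$, weight in $[K,K+2]$ in $E$, and weight at most $2$ elsewhere. The chain is irreducible and has at most $3m+11$ states.

A *lap* runs from an entry into $F$ to the next departure from $z$. An *epoch* runs between consecutive departures from $Y$. Its number $M$ of laps is geometric with mean $1/\nu$. With $L$ the mean length of an epoch, define
$$\bar R=\frac{\nu L}{S}\,R,\qquad \bar A=\frac{\nu L}{H^2}\,\mathrm{MAoII}.$$

Informally, the sensor has two modes. It can track the source, paying weight $S$ per lap and almost no age. It can also lock the estimate until the source reaches $Y$, paying area at least about $H^2$ per lap and no samples. The expensive block $E$ rules out the thresholds that would interpolate between these modes. A compromise therefore requires a locking probability per lap that is positive but not much larger than $\nu$, and only a witness provides one.

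The next two lemmas make this precise. They are proved in Appendices A and B.

**Lemma 2.** *Let $U$ be a set of inner vertices, and let $\pi$ be the sum of $\epsilon^{\text{number of edges}}$ over all $U$-paths. Some threshold vector satisfies*
$$\bar R\le\frac{\nu}{\nu+\pi}+\epsilon,\qquad \bar A\le\frac{\pi}{\nu+\pi}+\epsilon .$$

**Lemma 3.** *If a threshold vector satisfies $\bar R\le1-\epsilon$ and $\bar A<1-5\sqrt\epsilon$, then the inner vertices $u$ with $\tau_u\le\theta$ form a witness.*

**Proof of Theorem 1(b) and (c):** Apply the construction to the graph of Lemma 1, with budget
$$b=\Big(\frac1{1+\kappa}+\epsilon\Big)\frac{S}{\nu L}.\tag{4}$$
Every number in the instance has $O(mn)$ bits, so $\ell=O(m^3n)$. If the formula is satisfiable, Lemma 2 with $\pi=\delta$ gives a feasible vector with $\bar A\le\kappa/(1+\kappa)+\epsilon$.

For (b), fix a rational $\kappa>\rho$ so close to $\rho$ that $(1+1/\rho-\zeta)\kappa/(1+\kappa)<1$. Take $n=2m$, with $m$ large. On a satisfiable formula, the output of the assumed algorithm has both $\bar R$ and $\bar A$ bounded by a constant less than one. By Lemma 3 it yields a witness. Testing the output for a witness therefore decides satisfiability.

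For (c), take $\kappa=\sqrt\epsilon$, so that every feasible vector has $\bar R\le1-\epsilon$. For a satisfiable formula, the optimum $\bar A$ is at most $2\sqrt\epsilon$, and any feasible vector with $\bar A\le1/2$ yields a witness. For an unsatisfiable formula, every feasible vector has $\bar A>1/2$. The gap is at least $2^{n/2-2}$. Taking $n=2m^c$ with a fixed integer $c>3/\gamma$ makes it exceed $(2^{\ell^{1-\gamma}})^2$ for large $m$. ∎

## IV. Relaxed System with Budget Slack

Write $J_\lambda=\mathrm{MAoII}+\lambda R$. The following lemma is proved in Appendix C.

**Lemma 4.** *Given rational $\lambda>0$ and $\zeta\in(0,1)$, one can compute a rational vector $\boldsymbol\tau$ and a number $\bar J$ such that*
$$J_\lambda(\boldsymbol\tau)\le\bar J\le(1+\zeta)\inf J_\lambda .$$
*The running time is polynomial in $1/\zeta$ and the length of the input.*

Choose rational $\rho'\in(0,\rho)$ and $\zeta'\in(0,1)$ with
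$$(1+\zeta')(1+\rho')\le1+\rho,\qquad (1+\zeta')^2(1+1/\rho')\le1+1/\rho+\zeta .$$
The bounds at the start of Appendix C give a computable $\alpha_0=2^{-\mathrm{poly}(\ell)}$ with $\alpha_0\le\mathrm{OPT}(b)\le1/\alpha_0$.

> **Algorithm 1: Approximation with budget slack**
>
> **Initialize:** $\alpha=\alpha_0$.
>
> **Step 1:** Apply Lemma 4 with accuracy $\zeta'$ and $\lambda=\alpha/(\rho'b)$.
>
> **Step 2:** If $\bar J\le(1+\zeta')(1+1/\rho')\alpha$, return $\boldsymbol\tau$. Otherwise multiply $\alpha$ by $1+\zeta'$ and go to Step 1.

**Proof of Theorem 1(a):** If $\alpha\ge\mathrm{OPT}(b)$, then $\inf J_\lambda\le\mathrm{OPT}(b)+\lambda b\le(1+1/\rho')\alpha$, and the test succeeds. The algorithm therefore stops after polynomially many steps, with $\alpha\le(1+\zeta')\mathrm{OPT}(b)$. Its output satisfies
$$\mathrm{MAoII}\le\bar J\le(1+1/\rho+\zeta)\,\mathrm{OPT}(b),\qquad R\le\bar J/\lambda\le(1+\rho)b.\qquad∎$$

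## V. A Twelve-State Example

**Corollary 1.** *Over sources with $N=12$, the ratio of $\mathrm{OPT}(b)$ to the dual value $\sup_{\lambda\ge0}(\inf J_\lambda-\lambda b)$ is unbounded.*

**Proof:** Take $m=2$, the graph $s\to u\to z$, $\kappa=\sqrt\epsilon$, and the budget (4). There is no witness, so every feasible vector has $\bar A\ge1-5\sqrt\epsilon$.

Lemma 2 with $U=\emptyset$ and $U=\{u\}$ gives two vectors whose pairs $(\bar R,\bar A)$ are at most $(1+\epsilon,\epsilon)$ and $(\sqrt\epsilon+\epsilon,1+\epsilon)$. Average these pairs with weights $1-2\sqrt\epsilon$ and $2\sqrt\epsilon$. The average meets the budget and has $\bar A\le3\sqrt\epsilon$, which bounds the normalized dual value. Now let $\epsilon\to0$. ∎

**Remark 1.** A minimizer of $J_\lambda$ with $R=b$, or a feasible minimizer of $J_0$, would force a zero duality gap. On these sources, the multiplier sought by the bisection in [1] therefore does not exist. This does not affect the per-iteration operation count given there.

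## VI. Conclusions

For deterministic estimate-dependent thresholds and rates written in binary, the polynomial-time approximation threshold with budget slack $\rho$ is exactly $1+1/\rho$, unless P = NP. With no slack, even factors of $2^{\ell^{1-\gamma}}$ are NP-hard. The lower bounds do not cover randomized mixtures, or thresholds that also depend on the source state. We leave open the case in which the ratios between all nonzero rates are bounded by a polynomial in $N$.

## Appendix A: Proof of Lemma 2

**Conventions for Appendices A and B.** All implied constants are absolute. Let $k=\log_2(1/\theta)\le8n^2$. Since $n$ is large, fixed powers of $k$ are negligible against fixed powers of $1/\epsilon$. We have $\delta\le\epsilon^2$ and $\delta^{5/4}\le\nu\le\epsilon^{3/2}$.

A lap visits at most $m+5\le k$ blocks. Blocks of mean time $1$ are called *short*. Put $T_0=4k$ and $T_1=24k$. If $\Sigma$ is a sum of at most $k$ independent exponentials with means at most $x$, Chernoff's bound gives $\mathbb P[\Sigma>tx]\le2^ke^{-t/2}$. Hence
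$$\mathbb P[\Sigma>T_0x]\le\theta,\qquad \mathbb P[\Sigma>T_1x]\le\theta^{11}.\tag{5}$$

An epoch is *fresh* if the estimate is $Y$ when it starts. For any finite thresholds, the starts of fresh epochs are regeneration times with finite mean spacing. Consequently, $\bar RS/\nu$ and $\bar AH^2/\nu$ are the steady-state mean weight and area per epoch.

An *exit* is a departure of the source from the block containing the current estimate. The mismatch in progress just after an exit is an *exit mismatch*. An epoch contains $O(k/\nu)$ exits on average. Every other mismatch lies within a single sojourn in a member of a pair.

**The thresholds.** Assign thresholds as follows. A *miss* is an exit mismatch that does not have the intended ending.

| Estimate | Threshold | Intended ending |
|---|---|---|
| $Y$, $W_i$, vertices in $U$ | $0$ | delivery in the next block |
| members of $F$ | $\theta^5$ | delivery in the next block |
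| $G_i$, other inner vertices | $T_1$ | delivery in the next visit to $F$ or $Y$ |
| $z$ | $T_1H$ | return to $z$ if the next block is $F$; otherwise delivery in $Y$ |

Members of $E$ get threshold $T_1$. In a fresh epoch they can become the estimate only after a miss.

In the first two rows, a miss has probability at most $1/\mu+\theta^5/H=O(\theta^{11})$. In the last row, (5) bounds it by $\theta^{11}+(T_1H+1)/D=O(\theta^{11})$. In the third row it is at most $\theta^{11}+(T_1+1)/h=O(k\theta^5)$.

With threshold $T_1$, an exit mismatch can end by a delivery in $E$ only if one of the following happens:

- the remaining short blocks of the lap last longer than $T_1$;
- the next visits to $F$ and to a $W_i$ both last less than $T_1$;
- the source changes block during the delay $Z$.

These events have total probability at most $\theta^{11}+T_1^2/(hH)+1/\mu=O(k^2\theta^{11})$. With the other thresholds, a delivery in $E$ is a miss. Thus deliveries in $E$ contribute mean weight $O(1)$ per exit mismatch.

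**Mismatches within a pair.** A lap contains on average $S\mu h+1$ sojourns in members of $F$, and at most $K\mu+1$ in members of $E$. Their squared lengths have mean sum $O(1)$. The mean number of them that outlast the corresponding threshold is at most
$$(S\mu h+1)e^{-S\mu\theta^5}+(K\mu+1)e^{-K\mu T_1}\le\theta^{11}.$$
These mismatches therefore contribute $O(1)$ mean area and weight per lap.

**Counting laps.** Call an epoch *exceptional* if it is not fresh or contains a miss. It fails to be fresh with probability at most $(T_1H+1)/D$, so it is exceptional with probability at most $\theta^2$. By Cauchy–Schwarz, $\mathbb E[M;\text{exceptional}]=O(\theta/\nu)$.

Each lap follows a $U$-path with probability $\pi$. Let $M_1$ be the index of the first such lap, or $M$ if there is none. Then $\mathbb EM_1=1/(\nu+\pi-\nu\pi)$. In a non-exceptional epoch, deliveries in $F$ occur only in laps $1,\dots,M_1$, and at most $M-M_1+1$ mismatches have estimate $z$.

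The mean weight per epoch is therefore at most $S\,\mathbb EM_1+O(k/\nu)$. This gives
$$\bar R\le\frac{\nu}{\nu+\pi}+O(\nu+k\theta).$$

An exit mismatch with estimate other than $z$ lasts at most one pair sojourn before its first exit, and at most $T_1+Z$ after it. Together, these mismatches contribute mean area $O(k^3/\nu)$ per epoch.

A mismatch with estimate $z$ lasts at most one lap if the next block is $F$, and at most $T_1H+Z$ otherwise. Since $h=\theta H$, its mean area given the past is at most $H^2(1+O(\theta+k^2\nu))$. Multiplying by the mean number of such mismatches gives
$$\bar A\le\frac{\pi}{\nu+\pi}+O(k^2\nu).$$
Both error terms are at most $\epsilon$. ∎

## Appendix B: Proof of Lemma 3

Fix thresholds that satisfy the hypotheses.

**Step 1: Almost all epochs are fresh.** An epoch that is not fresh is preceded by a visit to $Y$ spent entirely in mismatch. At most a fraction $D^{-1/2}$ of all visits to $Y$ are shorter than $\sqrt D$. A longer visit spent in mismatch contributes area at least $D/2$.

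The mean area per epoch is at most $H^2/\nu\le\theta^{-13}$. The fraction of epochs that are not fresh is therefore at most $\theta^{10}+2\theta^7\le\theta$.

From now on we consider one fresh epoch. Its mean weight is at most $\frac{1-\epsilon}{1-\theta}\cdot\frac S\nu\le\frac S\nu$, so
$$\mathbb E[\text{number of deliveries in }E]\le\frac{S}{\nu K}=\frac{\theta^9}{\nu}.\tag{6}$$

**Step 2: Types and faults.** Classify the states $j\notin E$ as follows.

- A member of $F$ is *prompt* if $\tau_j\le\theta$, and *locking* otherwise.
- Each of $z$ and $Y$ is *prompt* if $\tau_j\le\theta h$, and *locking* otherwise.
- Any other state is *prompt* if $\tau_j\le\theta$, *intermediate* if $\theta<\tau_j<T_0$, *skipping* if $T_0\le\tau_j\le\theta h$, and *locking* if $\tau_j>\theta h$.

An exit mismatch with estimate $j$ is *regular* in the following cases:

- $j$ is prompt, and the mismatch ends with a delivery in the next block;
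- $j$ is skipping, and it ends with a delivery in the next visit to $F$ or $Y$;
- $j$ is locking, and no delivery occurs before the source returns to $j$ or enters $Y$.

It is never regular if $j$ is intermediate. A *fault* is any of these events:

1. a delivery in $E$;
2. a visit to $F$ with no flip, or with a sojourn in one member longer than $\theta/2$;
3. an exit mismatch that is not regular.

**Step 3: Faults are rare.** Consider an exit with no earlier fault, and condition on the history just before the next block is drawn. Let $f$ be the probability that the mismatch is not regular. Let $g$ be the probability that it ends with a delivery in $E$ within this epoch. We claim that
$$f\le O(\theta)+O(H\theta^{-2})\,g.\tag{7}$$
Note that if the source is in $E$ when the threshold is reached, a delivery in $E$ follows with probability at least $\mu/(\mu+1)\ge1/2$.

*Prompt $j$.* The threshold is at most $\theta$ times the mean time of the next block. Hence $f\le\theta+1/\mu$.

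*Skipping $j$.* By (5), the source reaches $F$ or $Y$ within time $T_0$, except with probability $\theta$. It then stays there until the delivery, except with probability $\theta+1/\mu$.

*Intermediate $j$.* If $j=G_i$, the source is in $E$ at age $\tau_j$ with probability at least $e^{-\tau_j}$. Otherwise it is there with probability at least $\frac12\tau_je^{-\tau_j}$, by moving directly to $G_1$ or $G_2$. Since $e^{-T_0}\ge\theta^6$, we get $g\ge\theta^7/4$. As $H\theta^{-2}=\theta^{-8}$, (7) follows.

*Locking $j\notin F$.* Call the source *alive* until it returns to $j$ or enters $Y$. Then $f\le\mathbb P[\text{alive at age }\tau_j]$. Let $\mathcal V$ be the event that the source is alive and in $F$ or some $W_i$ at some age in $[\tau_j-\theta h,\ \tau_j-\theta h+T_0]$. Applying (5) at the start of this interval gives $f\le\theta+\mathbb P[\mathcal V]$.

Restart at the first such age. The time $r$ that remains until the threshold lies in $[\theta h-T_0,\theta h]$. From $F$, consider this sequence of events:

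- The source leaves $F$ by time $r-2$. This has probability $\Omega(\theta)$.
- It enters some $W_i\ne j$. This has probability at least $2/3$.
- It leaves $W_i$ during $[r-2,r-1]$. This has probability $\Omega(1/H)$.
- It enters some $G_{i'}\ne j$ and is in $E$ at time $r$. This has probability $\Omega(1)$.

If the source is already in some $W_i$, the first two events are not needed. Hence $g=\Omega(\theta/H)\,\mathbb P[\mathcal V]$, which gives (7).

*Locking $j\in F$.* Since no fault has occurred, the age at the exit is at most $\theta/2$. The remaining wait is therefore some $x>\theta/2$. Let $\xi$ be the time spent in the next block $W_i$. Except with probability $O(\theta)$, the source returns to $j$ or enters $Y$ by time $\xi+T_0+1$. Thus $f\le O(\theta)+2e^{-x/H}$.

On the other hand, $\xi\in[x-\theta/2,x-\theta/4]$ with probability $\Omega(\theta e^{-x/H}/H)$. Given this, the source is in $E$ at time $x$ with probability $\Omega(\theta)$. Hence $g=\Omega(\theta^2e^{-x/H}/H)$, and (7) holds in all cases.

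Now sum (7) over all exits with no earlier fault. They belong to distinct mismatches, so (6) bounds the mean sum of the corresponding values of $g$. Faults of type 1 are also bounded by (6). Faults of type 2 have probability per lap at most
$$(S\mu h)^{-1}+(S\mu h+1)e^{-S\mu\theta/2}\le\theta .$$
Altogether,
$$\mathbb P[\text{the epoch has a fault}]=O(k\theta/\nu)\le\delta^2.\tag{8}$$

**Step 4: Epochs without faults.** Once a locking state is the estimate, it remains so until the source enters $Y$. For a member of $F$, this uses the fact that sojourns inside $F$ are shorter than its threshold.

Until a locking state becomes the estimate, every lap proceeds as follows. It starts with an estimate outside $F$, and a member of $F$ is delivered. The next block $W_i$ is delivered. Each subsequent block is delivered as long as the preceding one is prompt. This sequence ends at a skipping state or at $z$, since an intermediate estimate or a prompt estimate $G_i$ would cause a fault. The next delivery is then in the following visit to $F$ or $Y$.

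A *route* to $j$ is a possible sequence of consecutive blocks $W_i,u_1,\dots,u_r,j$, with $r\ge0$, in which $W_i$ and the inner vertices $u_1,\dots,u_r$ are prompt. Call a locking state *exposed* if it is $Y$, a member of $F$, some $W_i$, or the endpoint of a route.

**Step 5: Some locking state is exposed.** Otherwise, by Step 4, every lap of an epoch without faults contains a delivery in $F$. By (8) and Cauchy–Schwarz, $\mathbb E[M;\text{fault}]\le2\delta/\nu$. Hence
$$\bar R\ge(1-\theta)(1-2\delta)>1-\epsilon,$$
a contradiction.

**Step 6: Only $z$ is exposed, and all routes to it have $m+1$ edges.** Suppose not. Then there is an exposed state $j$ such that either $j\ne z$, or $j=z$ has a route with at most $m$ edges. Define *success* in a lap according to $j$.

- If $j=Y$, every lap succeeds.
- If $j\in F$, the lap fails only when it starts with an estimate outside $F$ and its first delivery in $F$ carries the other member. By symmetry, failure has probability at most $1/2$.
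- If $j=W_i$, the lap succeeds when it visits $j$.
- Otherwise, the lap succeeds when it follows a fixed shortest route to $j$. For $j=G_i$ this route has one edge and probability at least $1/12$. In the remaining cases it has at most $m$ edges.

Each lap thus succeeds with conditional probability at least $\epsilon^m/3$. By Step 4, in the absence of faults the estimate is locking at the end of a successful lap.

Let $I$ be the first successful lap, with $I=\infty$ if there is none. We have $\mathbb E\min(I,M)\le3\epsilon^{-m}$, and each lap is the last with probability $\nu$. Therefore
$$\mathbb P[I=\infty]\le3\nu\epsilon^{-m}=3\epsilon/\kappa\le3\sqrt\epsilon .$$

On $\{I<\infty\}$, let $j^*$ be the estimate at the end of lap $I$. Let $W^{(i)}$ be the copy of $s$ visited in lap $i$, and let $\xi_i$ be the time spent there. Define
$$\Xi=\sum_{i=I+2}^{M}\mathbf 1\{W^{(i)}\ne j^*\}\Big(\frac{\xi_i^2}{2}+\mathbf 1\{W^{(i-1)}\ne j^*\}\,\xi_{i-1}\xi_i\Big),$$
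and set $\Xi=0$ if $I=\infty$. Without faults the estimate stays at $j^*$, so the area of the epoch is at least $\Xi$.

Each summand has conditional mean $H^2$ if $j^*$ is not a copy of $s$, and $(\frac23+\frac49)H^2>H^2$ if it is. Given $I<\infty$, the mean number of summands is $(1-\nu)^2/\nu$. Moreover, $\Xi\le2\sum_{i\le M}\xi_i^2$, so $\mathbb E\,\Xi^2=O(H^4/\nu^2)$. By (8) and Cauchy–Schwarz, $\mathbb E[\Xi;\text{fault}]=O(\delta H^2/\nu)$. It follows that
$$\bar A\ge(1-\theta)\big[(1-3\sqrt\epsilon)(1-\nu)^2-O(\delta)\big]\ge1-5\sqrt\epsilon,$$
again a contradiction.

Finally, let $U$ be the set of prompt inner vertices. By Steps 5 and 6, a route to $z$ exists. Thus some $W_i$ is prompt and a $U$-path exists. Every $U$-path is a route from this $W_i$ to $z$, so it has $m+1$ edges. Hence $U$ is a witness. ∎

## Appendix C: Proof of Lemma 4

Put $r_j=a_j+\lambda c_j$. We call the functions $r_j$, $d_j$ and $p_{ji}$, $i\ne j$, the *data* of state $j$, and write $\varphi$ for any one of them.

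**Size bounds.** One can compute a number $B$ of polynomial bit length such that, for all $0\le t\le t'$,
$$B^{-1}\le a_j(t),\,r_j(t),\,d_j(t)\le B,\qquad p_{ji}(0)\ge B^{-1},$$
$$|\varphi(t')-\varphi(t)|\le B\min\big(t'-t,\ e^{-t/B}\big).$$
Indeed, the mean hitting times and the positive numbers $p_{ji}(0)$ are obtained from rational linear systems of polynomial size. Markov's inequality and the Markov property then give $\Theta_j$ an exponential tail. A mismatch is stochastically at least $\mathrm{Exp}(\mu+\max_i\sigma_i)$. The displayed bounds follow from these facts and (1). Taking $\lambda=0$ also supplies the number $\alpha_0$ of Section IV.

The data are explicit in $e^{tA_j}$. Since these exponentials are substochastic, scaling and squaring evaluates the data at rational $t$ in time polynomial in the input length and the number of bits requested.

**Monotonicity.** We use the steepest increase theorem [11], [12]: *if $\psi$ is the density of a phase-type distribution with $n$ transient states, then $\psi(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.*

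By (1), $p_{ji}(t)=\beta_je^{tA_j}x$ for a vector $x\ge0$. Put $u=-A_j^{-1}x$. Delete the states where $u=0$, which cannot reach the support of $x$. With $\Delta=\mathrm{diag}(u)$, the matrix $A'=\Delta^{-1}A_j\Delta$ is a subgenerator, and
$$p_{ji}(t)=(\beta_j\Delta)e^{tA'}(-A'\mathbf 1).$$
Thus $p_{ji}$ is a constant multiple of a phase-type density with fewer than $N$ transient states.

Also, $d_j(t)/t$ and $a_j(t)/t^2$ are nonincreasing, directly from (1). Consequently, $\varphi(t)/t^N$ is nonincreasing for every datum $\varphi$.

**A grid of polynomial size.** Put $\chi=\zeta/(20N)$ and $\omega=\zeta/(C_0NB^5)$, where $C_0$ is a large absolute constant. Put $t_-=\omega/B$ and $t_+=B\lceil\log_2(B/\omega)\rceil$. Each datum varies by at most $\omega$ on $[0,t_-]$ and on $[t_+,\infty)$. On $[t_-,t_+]$, define
$$\Phi_j(t)=\ln t+\sum_{\varphi}\ln\frac{t^N}{\varphi(t)+\omega},$$
where the sum is over the data of $j$.

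Every term is nondecreasing, and the total increase of $\Phi_j$ is polynomially bounded. Its Lipschitz constant has polynomial bit length. Bisection therefore produces, in polynomial time, a rational grid on each cell of which $\Phi_j$ increases by at most $\chi/N$. On each cell, every $\ln(\varphi+\omega)$ varies by at most $\chi$. Add the point $0$ to the grid.

It follows that, for every $\tau\ge0$, there are a grid point $t$ and factors $s_\varphi\in[e^{-\chi},e^\chi]$ with
$$|s_\varphi\varphi(\tau)-\varphi(t)|\le\omega\quad\text{for all data }\varphi\text{ of }j.\tag{9}$$
Inside $[t_-,t_+]$, take an endpoint $t$ of the cell of $\tau$ and $s_\varphi=(\varphi(t)+\omega)/(\varphi(\tau)+\omega)$. Outside, take $t=0$ or $t=t_+$, and $s_\varphi=1$.

**Two properties of the ratio.** For any positive numbers $(r_j,d_j,p_{ji})$, define $J=\sum_j y_jr_j/\sum_j y_jd_j$, with $y$ as in (2).

(P1) If $r_j-\eta d_j+\sum_{i\ne j}p_{ji}(v_i-v_j)\ge-x$ for all $j$, where $x\ge0$, then $J\ge\eta-x/\min_jd_j$. If these expressions are instead all at most $x$, then $J\le\eta+x/\min_jd_j$. Both statements follow by multiplying by $y_j$ and summing.

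(P2) Multiplying each of the numbers by a factor in $[e^{-\chi},e^\chi]$ changes $J$ by a factor in $[e^{-2N\chi},e^{2N\chi}]$. This holds because, by the Markov chain tree theorem [13], $y_j$ can be taken to be the sum, over spanning trees directed to $j$, of the product of the $N-1$ edge weights $p$.

**The linear program.** At the grid points, replace the data by positive rationals $\tilde r_j,\tilde d_j,\tilde p_{ji}$ within $\omega$ of the true values. Maximize $\eta$ over $(\eta,v)$ subject to
$$\tilde r_j(t)-\eta\tilde d_j(t)+\sum_{i\ne j}\tilde p_{ji}(t)(v_i-v_j)\ge0\tag{10}$$
for all states $j$ and all their grid points $t$. This program has polynomial size and is feasible at zero. By (P1), its optimum satisfies $0\le\eta=O(B^2)$.

At an optimum, every $j$ has a tight constraint. Otherwise we could raise $v_j$ slightly, which makes all constraints strict, and then raise $\eta$. Let $\tau_j^*$ be a grid point at which the constraint of $j$ is tight. Applying (10) with $t=0$ at a state with the largest $v_j$ gives $\max v-\min v=O(B^2)$.

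Changing each datum by at most $2\omega$ therefore changes the left side of (10) by $O(NB^2\omega)$. The resulting error in (P1) is $O(NB^3\omega)$. For large $C_0$ this is at most $e_0=\zeta/(20B^2)$. Tightness now gives
$$J_\lambda(\boldsymbol\tau^*)\le\bar J:=\eta+e_0 .$$

For an arbitrary $\boldsymbol\tau$, apply (P1) to the rescaled data in (9), and then apply (P2). This gives $e^{2N\chi}J_\lambda(\boldsymbol\tau)\ge\eta-e_0$. Since $J_\lambda\ge B^{-2}$, we conclude that
$$\bar J\le\big(e^{\zeta/10}+\zeta/10\big)J_\lambda(\boldsymbol\tau)\le(1+\zeta)J_\lambda(\boldsymbol\tau).\qquad∎$$
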